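# Pair Correlations in Random Threshold Networks: Power Laws Beyond Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random threshold networks with weights ±1, zero threshold and Poissonian in-degree of mean $K$ become chaotic at $K_c\approx1.849$. We ask how the connected equal-time correlations, taken over random initial states, are distributed among the pairs of sites. If the size $N$ tends to infinity before the time does, then for every $K>K_c$ the number of partners per site with correlation above $x$ in modulus grows like $x^{-\alpha}$ as $x\to0$. The exponent depends on $K$ and lies strictly between 1 and 2. In the same limit, the sum of squared correlations per site jumps at $K_c$ from zero to an explicit constant. For $K\ge10$ and times in an explicit window of order $\ln N$, a typical pair has correlation of order $N^{-1/\alpha}$, and the limit law is a scale mixture of symmetric Lévy-stable laws.

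## I. Introduction

Networks of randomly wired binary elements have served as models of gene regulation since Kauffman [1], and the annealed approximation [2] locates their transition from order to chaos. Random threshold networks (RTN) are the variant that arises from diluted asymmetric neural networks [3]. Rohlf and Bornholdt [4] computed the mean probability $\langle p_s\rangle$ that a link of an RTN passes on a spin flip, and obtained $K_c$ from $K\langle p_s\rangle=1$. Their simulations near $K_c$ showed power-law damage distributions and a peak in an averaged pair correlation.

Several related quantities have been studied. Derrida and Flyvbjerg [5] found the self-consistent distribution of local magnetizations in Boolean networks. Ribeiro et al. [6] wrote the mean mutual information as a sum over pairs of chains with a common source. They found a jump at the critical point, whose size they evaluated by Monte Carlo sampling. Torrisi, Kühn and Annibale [7] computed covariances in sparse threshold networks by the cavity method. In dense chaotic networks, a two-site cavity theory gives covariances of order $N^{-1/2}$ and determines their mean square [8].

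Here we ask how the correlations of an RTN are *distributed*, and how large a typical one is. To our knowledge neither question has been answered. In a fixed network each link passes on a flip with its own probability $w$, whose mean is $\langle p_s\rangle$. The transition is set by $K\,\mathbb Ew=1$. We show that the correlations are governed by the exponent $\alpha$ that solves $K\,\mathbb Ew^\alpha=1$.

Taking $N\to\infty$ and then $t\to\infty$, we obtain a power law for all $K>K_c$ (Section IV) and the exact jump of the summed squared correlations at $K_c$ (Section V). Section VI derives the stable law for a typical pair. It holds in a logarithmic time window, which we show to be nonempty for $K\ge10$.

The chain representation is that of [6], and moments of chain correlations were studied for equilibrium random magnets in [9]. We also borrow tilting and martingales from branching random walks [10], their link with stable laws [11], and the collision of two exploration trees from first passage percolation [12].

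## II. Random Threshold Networks

Each of $N$ sites independently receives a Poisson($K$) number of links. Each link $e$ has an independent uniform source $j(e)$ and an independent fair sign $c_e=\pm1$. The network is kept fixed, and the spins are updated in parallel:
$$\sigma_i(t+1)=\operatorname{sgn}\Big(\sum_{e\text{ into }i}c_e\,\sigma_{j(e)}(t)\Big),\qquad \operatorname{sgn}(0)=+1. \tag{1}$$
The initial spins are independent and fair. We write $\langle\cdot\rangle$ for the average over them and $\mathbb E$ for the average over networks. Our object is
$$C_{ij}(t)=\langle\sigma_i(t)\sigma_j(t)\rangle-\langle\sigma_i(t)\rangle\langle\sigma_j(t)\rangle. \tag{2}$$

Let $S_x$ be a sum of a Poisson($x$) number of fair signs. In terms of modified Bessel functions, put
$$g(x)=P(S_x=0)=e^{-x}I_0(x),\qquad h(x)=P(S_x\in\{-1,0\})=e^{-x}[I_0(x)+I_1(x)].$$
Then $\langle p_s\rangle=h(K)$, and $\lambda=Kh(K)$ exceeds 1 exactly when $K>K_c$. The symbol $\lesssim$ hides factors that depend only on $K$ and other fixed parameters.

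## III. Signal Transmission in RTN: dependence on the other inputs

For $N\to\infty$, the inputs of a site, their inputs, and so on, form a Galton–Watson tree $T$ with Poisson($K$) offspring and fair link signs. Put independent fair spins on generation $t$, and let $m_t$ be the resulting mean of the root spin. Then $m_0=0$ and
$$m_{t+1}=f_k(c_1m_t^1,\dots,c_km_t^k). \tag{3}$$
Here the $m_t^l$ belong to the $k$ subtrees, and $f_k(x)=\sum_U\hat f_k(U)\prod_{l\in U}x_l$ is the multilinear extension of $\operatorname{sgn}(x_1+\dots+x_k)$.

By Parseval's identity, $F(z)=\mathbb E\sum_U\hat f_k(U)^2z^{|U|}$ is a probability generating function. Averaging over the signs gives $\mathbb E[m_{s+1}m_{t+1}]=F(\mathbb E[m_sm_t])$. Hence $\mathbb E[m_sm_t]=q_{\min(s,t)}$, where $q_0=0$ and $q_{t+1}=F(q_t)$. The $q_t$ increase to the least fixed point $q$ of $F$. Thus $m_t$ converges in $L^2$ to a limit $m$ that satisfies (3), with
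$$\mathbb E(m-m_t)^2=q-q_t\le F'(q)^t. \tag{4}$$
We write $V_t=1-m_t^2$ and $V=1-m^2$.

The derivative of $f_{k+1}$ in one argument is $w(x_1,\dots,x_k)$, the probability that independent signs with means $x_1,\dots,x_k$ sum to $-1$ or $0$. It is multilinear and takes values in $[0,1]$. Put $w_t=w(c_1m_t^1,\dots,c_km_t^k)$ with $k$ Poisson($K$), and let $w$ be its limit. Averaging over signs, and differentiating the series for $F$, gives
$$K\mathbb Ew_t=F'(1)=\lambda,\qquad K\mathbb Ew_t^2=F'(q_t). \tag{5}$$

For $K<K_c$ we have $q=1$, so $V=0$. For the rest of this section let $K>K_c$. Then $q<1$ and $F'(q)<1$, by strict convexity. The function
$$\Lambda(s)=K\,\mathbb Ew^s$$
has $\Lambda(1)=\lambda>1$ and $\Lambda(2)=F'(q)<1$. It is strictly decreasing and log-convex, so there is a unique $\alpha$ with
$$\Lambda(\alpha)=1,\qquad 1<\alpha<2. \tag{6}$$
Put $\mu=-\Lambda'(\alpha)\in(0,\infty)$. Jensen's inequality gives $1\ge K(\lambda/K)^\alpha$, that is,
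$$\lambda\le K^{1-1/\alpha}. \tag{7}$$
By (4), $\mathbb E|w-w_t|$ and $\mathbb E|V-V_t|$ are $\lesssim\Lambda(2)^{t/2}$. These errors are summable, so for fixed $s\ge1$ and all $n\le t$,
$$\prod_{l=1}^nK\mathbb Ew_{t-l}^s\lesssim\Lambda(s)^n. \tag{8}$$

**Paths.** Let $u$ be a vertex in generation $|u|=n\le t$. The mean of the root is affine in the mean of $u$, with slope $c_uJ_u^{(t)}$. Here $c_u$ is the product of the signs on the path to $u$, and $J_u^{(t)}$ is the product of the factors $w(\cdot)$ determined by the siblings of the path vertices. Let $J_u$ be its limit as $t\to\infty$.

We will often use the *Poisson property*: in an expected sum over paths, each link contributes a factor $K$, and the remaining children at each step form an independent Poisson($K$) family of trees. The factors of $J_u^{(t)}$ thereby become independent copies of $w_{t-1},\dots,w_{t-n}$. Likewise $J_u$ becomes a product $\Pi_n$ of $n$ independent copies of $w$. These factors are independent of the subtree of $u$.

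**Renewal estimates.** Let $\Psi(y)=\min(y,y^2)$, and let $\varphi$ be almost everywhere continuous with $0\le\varphi\lesssim\Psi$. By (6), weighting the law of $w$ with $Kw^\alpha$ gives a probability law. Let $X_n$ be the random walk whose steps are $-\ln w$ under this law. Its mean step is $\mu$, and
$$K^n\mathbb E\varphi(x\Pi_n)=x^\alpha\,\mathbb EH(\ln x-X_n),\qquad H(r)=e^{-\alpha r}\varphi(e^r).$$
Since $1<\alpha<2$, $H$ decays exponentially in both directions and is directly Riemann integrable.

The walk $X_{2n}$ is not confined to a lattice. To see this, let $p=(1-cm)/2$ be the probability that a signed input equals $-1$. Its support meets $(0,1)$ because $q<1$, and it is invariant under $p\mapsto1-p$. It is also closed under squaring, because a site with two inputs equals $-1$ with probability $p_1p_2$. So the support accumulates at 1. With one sibling we have $w=p$, so the support of $X_2$ contains arbitrarily small positive numbers.

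We now use two standard facts [13]. The renewal measure of a unit interval is uniformly bounded. Also, by the key renewal theorem, $\sum_n\mathbb EH(r-X_{2n})\to(2\mu)^{-1}\int H$ as $r\to\infty$. They give
$$\sum_{n\ge0}K^n\mathbb E\Psi(x\Pi_n)\lesssim x^\alpha\qquad(x>0), \tag{9}$$
$$\lim_{x\to\infty}x^{-\alpha}\sum_{n\ge1}K^{2n}\mathbb E\varphi(x\Pi_{2n})=\frac1{2\mu}\int_0^\infty\frac{\varphi(y)}{y^{1+\alpha}}\,dy. \tag{10}$$

## IV. Distribution of pair correlations

Fix $t$ and let $N\to\infty$. The neighbourhood of a site converges to a tree in which each site has independent Poisson($K$) numbers of further inputs and outputs. Neighbourhoods of two given sites become independent, and their sizes have bounded moments.

On this tree, $C_{ij}(t)=0$ for $i\ne j$ unless chains of the same length $n\le t$ lead from one site to both $i$ and $j$. The nearest such site $z$ is unique. Given $\sigma_z(t-n)$, the spins $\sigma_i(t)$ and $\sigma_j(t)$ are independent. So $C_{ij}(t)$ is the variance of $\sigma_z(t-n)$ times the slopes of the two chains.

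By the Poisson property and Chebyshev's inequality, for continuous $\varphi$ with $\varphi(0)=0$,
$$\frac1N\sum_{i\ne j}\varphi(|C_{ij}(t)|)\ \longrightarrow\ \sum_{n=1}^tK^{2n}\,\mathbb E\varphi\Big(V_{t-n}\prod_{l=1}^nw_{t-l}w'_{t-l}\Big)$$
in probability, where all factors on the right are independent.

If $|\varphi(x)|\lesssim x^2$, then by (5) the $n$th term is $\lesssim F'(q)^{2n}$. For $K\ne K_c$ we may therefore let $t\to\infty$ term by term:
$$\lim_{t\to\infty}\lim_{N\to\infty}\frac1N\sum_{i\ne j}\varphi(|C_{ij}(t)|)=\int\varphi\,d\nu,\qquad \nu=\sum_{n\ge1}K^{2n}\operatorname{Law}(V\Pi_{2n})\Big|_{(0,1]}. \tag{11}$$
Thus $\nu((x,1])$ is the mean number of partners of a site with correlation above $x$ in modulus.

The moments of $\nu$ are geometric series. For its tail, apply (10) to the indicator of $y>1$ at the argument $V/x$, and average over $V$, using (9) for domination. We have proved the following.

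**Theorem 1.** *In the limit (11), $\nu=0$ for $K<K_c$. For every $K>K_c$, with $\alpha\in(1,2)$ given by (6),*
$$\nu((x,1])\sim\frac{\mathbb EV^\alpha}{2\alpha\mu}\,x^{-\alpha}\qquad(x\to0). \tag{12}$$
*Moreover, $\int x^s\,d\nu=\mathbb E[V^s]\,\Lambda(s)^2/(1-\Lambda(s)^2)$ for $s>\alpha$, and the integral is infinite for $s\le\alpha$.*

In particular, the correlations are square summable but not absolutely summable throughout the chaotic phase.

## V. Calculation of the exponent and the susceptibility

The sum of squared correlations per site is the susceptibility
$$\chi=\int x^2\,d\nu=\mathbb E[V^2]\,\frac{\Lambda(2)^2}{1-\Lambda(2)^2}. \tag{13}$$

We need $F'$ in closed form. The ratio $F'(z)/K$ is the probability that the siblings sum to $-1$ or $0$ in each of two runs whose inputs have correlation $z$. The two sums are $S+S'$ and $S-S'$, where the agreeing inputs give $S$ and the disagreeing inputs give an independent $S'$. The sums have equal parity, which forces $S'=0$. Similarly, $F(0)$ is the probability of a tie in both of two uncorrelated runs. Hence
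$$F'(z)=K\,g\Big(K\frac{1-z}2\Big)\,h\Big(K\frac{1+z}2\Big),\qquad F(0)=g(K/2)^2. \tag{14}$$

**Near $K_c$.** Put $\varepsilon=\lambda-1\downarrow0$ and
$$B=\tfrac12K^2P(-2\le S_K\le1)=K^2[h(K)+h'(K)].$$
Expanding $F(q)=q$ at 1 gives $\mathbb EV=1-q\sim2\varepsilon/F''(1)$ and $1-\Lambda(2)\sim\varepsilon$.

To find $\mathbb EV^2$, draw $r$ conditionally independent spins with mean $cm$, where $r=2$ or $4$. Call the set of those equal to $+1$ the *pattern*, and call it *mixed* if it is neither empty nor full. Let $\tau=O(\varepsilon)$ be the probability of a mixed pattern. Let $\Delta$ be the probability that two independent patterns are mixed and disjoint.

By (3), the output pattern arises by applying the threshold rule to independent input patterns.

- With one mixed input, the output is mixed exactly when the others sum to $-1$ or $0$.
- With two mixed inputs, the output is their intersection if the others sum to $-2$ or $-1$, and their union if the others sum to $0$ or $1$. Otherwise it is not mixed.

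The law of a pattern is invariant under complementation, so
$$\tau=K\tau e^{-K\tau}h(K-K\tau)+B(\tau^2-\Delta)+O(\varepsilon^3).$$
The first term on the right equals $\lambda\tau-B\tau^2+O(\varepsilon^3)$. Hence
$$\varepsilon\tau=B\Delta+O(\varepsilon^3). \tag{15}$$

Put $\omega=\mathbb EV/4$. For $r=2$ we have $\tau=2\omega$ and $\Delta=2\omega^2$, so $B\omega\sim\varepsilon$.

For $r=4$, put $\beta=\mathbb EV^2/(4\mathbb EV)\le1/4$. A given pattern of size two has probability $\beta\omega$, and one of size one or three has probability $(\frac12-\beta)\omega$. Counting disjoint pairs gives $\tau=(4-2\beta)\omega$ and
$$\Delta/\omega^2=20(\tfrac12-\beta)^2+24(\tfrac12-\beta)\beta+6\beta^2=5-8\beta+2\beta^2.$$
Now (15) gives $2\beta^2-6\beta+1\to0$, so $\beta\to(3-\sqrt7)/2$. By (13), $\chi\sim16\beta\omega/(2\varepsilon)\sim8\beta/B$.

The same numbers bound $\alpha$. Fix $1<s<2$. The function $\psi(w)=w-w^s$ vanishes at 0 and 1, and its derivative is Hölder continuous with exponent $s-1$. Round each sibling magnetization to its sign, which moves it by at most $V_l$. By telescoping, $\psi(w)$ is the sum over $l$ of the values obtained with only sibling $l$ left unrounded, up to an error $O(\sum_{l\ne j}V_lV_j^{s-1})$. Taking expectations,
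$$\lambda-\Lambda(s)=B\,\mathbb E[1-p^s-(1-p)^s]+O(\varepsilon^s).$$
The ratio
$$\frac{1-p^s-(1-p)^s}V=2^{1-s}\sum_{j\ge1}\binom s{2j}(1+m^2+\dots+m^{2j-2})$$
is increasing and convex in $m^2$, with end values $1-2^{1-s}$ and $s/4$. Therefore, up to $o(1)$,
$$4(1-2^{1-s})\le\frac{\lambda-\Lambda(s)}\varepsilon\le16\beta(1-2^{1-s})+(1-4\beta)s.$$
At $s=4/3$ the right side tends to $0.973\ldots$, so $\Lambda(4/3)>1$ for small $\varepsilon$. At $s=1.42$ the left side is $1.010\ldots$, so $\Lambda(1.42)<1$ for small $\varepsilon$.

**Large $K$.** Put $\gamma(x)=\sqrt{2\pi x}\,g(x)$ and $\eta(x)=\sqrt{\pi x/2}\,h(x)$. Both tend to 1, and $\lambda^2/K=(2/\pi)\eta(K)^2$. The integral representation of $I_0+I_1$ gives
$$\eta(x)=\pi^{-1/2}\int_0^{2x}e^{-y}y^{-1/2}\sqrt{1-y/(2x)}\,dy.$$
So $\eta$ is increasing, and $1-1/(4x)\le\eta(x)\le1$.

Next, $\gamma'/\gamma=I_1/I_0-1+1/(2x)$ is negative at $x=4$. By the Bessel equation, its derivative at any zero would be $-1/(4x^2)$, so it stays negative. Hence $\gamma(x)\le\gamma(4)<1.04$ for $x\ge4$.

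Let $K\ge10$. Then (14) gives $F(0)\le0.035$ and $F'(0)\le0.663$. Since
$$q=F(q)\le F(0)+F'(0)q+[1-F(0)-F'(0)]q^2$$
and $q<1$, we get $q\le F(0)/[1-F(0)-F'(0)]<0.12$. Using (14) again, and $\eta(K)\ge0.975$,
$$\Lambda(2)\le\frac2\pi\cdot1.048\,\eta(K)<\Big(\frac{\lambda^2}K\Big)^{5/6}. \tag{16}$$
The last inequality holds because $(\pi/2)^{1/6}\,0.975^{2/3}>1.05$. The same formulas give $q\to0$ and $\Lambda(2)\to2/\pi$ as $K\to\infty$.

Convexity of $\ln\Lambda$ and (7) give, respectively, the two bounds
$$\frac{\ln(1/\Lambda(2))}{\ln(\lambda/\Lambda(2))}\le2-\alpha\le\frac{\ln(K/\lambda^2)}{\ln(K/\lambda)}. \tag{17}$$
The tangent to $\ln\Lambda$ at $\alpha$ gives $(2-\alpha)\mu\ge\ln(1/\Lambda(2))$. Together with (7), this yields
$$\alpha\mu\ge\ln K\cdot\frac{\ln(1/\Lambda(2))}{\ln(K/\lambda^2)}.$$
Inserting (16), and collecting the results of this section, we obtain:

**Theorem 2.** *Let $\chi$ be defined through the limit (11).*

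*(a) $\chi=0$ for $K<K_c$, whereas*
$$\lim_{K\downarrow K_c}\chi=\frac{8(3-\sqrt7)\,e^{K_c}}{K_c^2\,[I_0+2I_1+I_2](K_c)}\approx0.979.$$
*For $K>K_c$ close enough to $K_c$, one has $4/3<\alpha<1.42$.*

*(b) As $K\to\infty$, $\chi\to4/(\pi^2-4)$ and $2-\alpha\sim2\ln(\pi/2)/\ln K$.*

*(c) For $K\ge10$, $\alpha\mu>\frac56\ln K$.*

## VI. Beyond the Thermodynamic Limit: the typical pair

A site has only $N-1$ possible partners, so (12) suggests that typical correlations have size $N^{-1/\alpha}$. To reach this scale, the time must grow with $N$. Throughout this section, $K>K_c$ and
$$t=t(N)\le\frac35\,\frac{\ln N}{\ln K},\qquad t_*=\frac{\ln N}{2\alpha\mu}.$$
We take $\varphi(y)=1-\cos y$. For $r,r'\in[0,1]$, $y\ge0$ and $1\le s\le2$,
$$|\varphi(ry)-\varphi(r'y)|\le|r-r'|\,\Psi(y)\le|r-r'|\,y^s. \tag{18}$$

### A law of large numbers for pairs of paths

For independent trees $T,T'$, with $u\in T$ and $v\in T'$, put
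$$Y(x)=\sum_{|u|=|v|\ge1}\varphi(xJ_uJ_vV_u),\qquad \kappa=\frac{\mathbb EV^\alpha}{2\mu}\int_0^\infty\frac{1-\cos y}{y^{1+\alpha}}\,dy.$$
Here $V_u$ belongs to the subtree of $u$. By (9) and (10), $x^{-\alpha}\mathbb EY(x)$ is bounded and tends to $\kappa$.

Let $\mathcal F_L$ record the first $L$ generations of both trees. By (6), $W_L=\mathbb E[\sum_{|a|=L}J_a^\alpha\mid\mathcal F_L]$ is a nonnegative martingale of mean 1. Call its limit $W$, and define $W'_L$ and $W'$ from $T'$. We claim that
$$x^{-\alpha}Y(x)\to\kappa WW'\quad\text{in }L^1\qquad(x\to\infty). \tag{19}$$
In particular, $\mathbb EW=1$. The usual branching argument does not apply directly, because the weight of a path depends on the subtrees beside it.

For $a\in T$ and $b\in T'$ in generation $L$, let $Y_{ab}$ be the function $Y$ of their subtrees. Put $Z_{ab}=x^{-\alpha}Y_{ab}(xJ_aJ_b)$. For fixed $L$, the difference $x^{-\alpha}Y(x)-\sum Z_{ab}$ tends to 0 in $L^1$. Given $\mathcal F_L$, the product $J_aJ_b$ is independent of $Y_{ab}$. Dominated convergence therefore gives, for every $L$,
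$$\mathbb E[x^{-\alpha}Y(x)\mid\mathcal F_L]\to\kappa W_LW'_L\quad\text{in }L^1. \tag{20}$$

Next let $Y^\Psi(x)=\sum\Psi(xJ_uJ_v)\ge Y(x)$. The terms of its square are indexed by two pairs $(u,v)$ and $(\bar u,\bar v)$. Suppose the paths to $u,\bar u$ share $l$ links and those to $v,\bar v$ share $l'$ links. On each path, bound by 1 the factor of the first link after the shared part, if there is such a link. By the Poisson property, the remaining factors are independent copies of $w$.

Given the product $\Pi$ of the $l+l'$ shared factors, each of the two pairs, summed over its length, contributes $\lesssim(x\Pi)^\alpha$ by (9). So the terms with given $l,l'$ have total mean $\lesssim x^{2\alpha}\Lambda(2\alpha)^{l+l'}$. Since $\Lambda(2\alpha)<1$,
$$\mathbb E\big[Y^\Psi(x)^2\big]\lesssim x^{2\alpha},\qquad \mathbb E\sum_{a=\bar a\text{ or }b=\bar b}Z_{ab}Z_{\bar a\bar b}\lesssim\Lambda(2\alpha)^L. \tag{21}$$

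For $M>L$, define $\tilde Z_{ab}$ like $Z_{ab}$, but with the $\mathcal F_M$-measurable weight $J_a^{(M)}J_b^{(M)}$. By (18),
$$|\tilde Z_{ab}-Z_{ab}|\le|J_a^{(M)}J_b^{(M)}-J_aJ_b|\;x^{-\alpha}Y_{ab}^\Psi(x).$$
The two factors are independent given $\mathcal F_L$. By (21) and dominated convergence, $\sum|\tilde Z_{ab}-Z_{ab}|\to0$ in $L^2$ as $M\to\infty$, uniformly in $x$.

Given $\mathcal F_M$, the variables $\tilde Z_{ab}$ and $\tilde Z_{\bar a\bar b}$ are independent unless $a=\bar a$ or $b=\bar b$. So the mean conditional variance of $\sum\tilde Z_{ab}$ is $\lesssim\Lambda(2\alpha)^L+o_M(1)$. Applying (20) at level $M$, we get
$$\limsup_{M\to\infty}\ \limsup_{x\to\infty}\ \mathbb E\big|x^{-\alpha}Y(x)-\kappa W_MW'_M\big|\lesssim\Lambda(2\alpha)^{L/2}.$$
As $L$ is arbitrary, the left side is zero. Thus $x^{-\alpha}Y(x)$ is Cauchy in $L^1$ and has the same limit as $\kappa W_MW'_M$. This proves (19).

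### Trees of finite depth

Fix $\theta,\delta>0$. Let $V_u^{(t)}$ be the variance at $u$ when the fair spins sit on generation $t$. Put
$$\xi_{uv}=J_u^{(t)}J_v^{(t)}V_u^{(t)},\qquad Y_t=\frac1N\sum_{1\le|u|=|v|\le t}\varphi(\theta N^{1/\alpha}\xi_{uv}).$$
By (8) and (18), generation $n$ contributes a mean $\lesssim N^{s/\alpha-1}\Lambda(s)^{2n}$, both to $Y_t$ and to $N^{-1}Y(\theta N^{1/\alpha})$. Taking $s$ just below $\alpha$ shows that the generations $n\le(1-\delta)t_*$ contribute $o(1)$ in total. Taking $s$ just above $\alpha$ shows the same for $n\ge(1+\delta/2)t_*$.

Suppose $t\ge(1+\delta)t_*$. For $n<(1+\delta/2)t_*$, replace the $2n+1$ factors of $\xi_{uv}$ by their limits, one at a time. By (8) and (18) with $s=\alpha$, each replacement costs $\lesssim\Lambda(2)^{(t-n)/2}$ in $L^1$. The total cost is $\lesssim t^2\Lambda(2)^{\delta t_*/4}\to0$. With (19), we conclude that in $L^1$,
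$$Y_t\to\begin{cases}0,&t\le(1-\delta)t_*,\\ \kappa\theta^\alpha WW',&t\ge(1+\delta)t_*.\end{cases} \tag{22}$$

### From the trees to the network

We use four independent trees $T_1,\dots,T_4$, so that two pairs of sites can be treated together. Give their roots the labels $1,\dots,4$. Give independent uniform labels in $\{1,\dots,N\}$ to the $R$ vertices in generations $1$ to $t$. Note that $\mathbb ER\lesssim N^{3/5}$.

Go through the forest generation by generation, taking the trees in order. Give each site the links of the first vertex that carries its label, and skip later such vertices together with their descendants. This is the breadth-first exploration of the network from the sites $1,\dots,4$, so it has the correct law.

Call a vertex *marked* if its label occurs more than once in the labelled forest. Put $\rho=N^{-2/5}\ln N$, and let $G$ be the event that:

1. no root is marked, and no label occurs three times;
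2. no marked vertex descends from another;
3. at most $\rho R$ vertices are marked.

Given the trees, union bounds and Markov's inequality show that $G$ fails with probability
$$\lesssim tR/N+tR^3/N^2+R/(\rho N).$$
Hence $P(G)\to1$.

On $G$, the marked vertices come in pairs. A marked vertex $u$ with label $z$ carries the spin $y_u=\sigma_z(t-|u|)$. Partners in the same generation carry the same spin. Apart from this, the $y_u$ depend on disjoint sets of initial spins and are independent. This includes partners in different generations, which use different generations of one subtree. The spin $\sigma_i(t)$ is a function of the $y_u$ in $T_i$ and of initial spins that occur nowhere else.

Call $(u,v)\in T_1\times T_2$ a *bridge* if $u$ and $v$ have the same label and generation. On $G$, its spin has variance $V_u^{(t)}$. Given the bridge spins, $\sigma_1(t)$ and $\sigma_2(t)$ are independent.

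For a set $\mathcal M$ of vertices and a path to $u$, let the vertices of $\mathcal M$ off the path take arbitrary means in $[-1,1]$, overriding their subtrees. Let $w_e^-$ and $w_e^+$ be the extreme values of the factor of a link $e$ on the path, and put $J_u^\pm=\prod_ew_e^\pm$. The interval $[J_u^-,J_u^+]$ grows with $\mathcal M$. It contains $J_u^{(t)}$, and also the weight $J_u^0$ obtained by setting all these means to zero.

Take $\mathcal M$ to be the marked set, and reveal the bridge spins one at a time. The martingale increment of $\sigma_1(t)$ at $(u,v)$ is $y_u-\langle y_u\rangle$ times an averaged slope. This slope depends only on earlier bridge spins and lies in $c_u[J_u^-,J_u^+]$. The same holds for $\sigma_2(t)$, with $v$ in place of $u$.

Put $\xi_{uv}^0=J_u^0J_v^0V_u^{(t)}$ and $D=\sum_{\text{bridges}}(J_u^+J_v^+-J_u^-J_v^-)$. Summing the covariances of the increments gives, on $G$,
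$$\Big|C_{12}(t)-\sum_{\text{bridges}}c_uc_v\xi_{uv}^0\Big|\le D,\qquad \sum_{\text{bridges}}|\xi_{uv}^0-\xi_{uv}|\le D. \tag{23}$$

### Interaction between bridges

We show that $D$ is negligible. A given pair $(u,v)$ in one generation is a bridge with probability $1/N$. Condition on this, on the trees, and on the number $j$ of other marked non-root vertices. By symmetry, these form a uniform $j$-subset of the remaining $R-2$ vertices. On $G$ we have $j\le\lfloor\rho(R-2)\rfloor$.

A binomial variable reaches the integer part of its mean with probability at least $1/2$, and $J_u^+J_v^+-J_u^-J_v^-$ increases with $\mathcal M$. At the cost of a factor 2, we may therefore let $\mathcal M$ contain each vertex independently with probability $\rho$.

For this choice, let $d_r$ be the expected half-length of the range of means of a vertex in generation $t-r$. Then $d_0\le\rho$. Since $f_k$ is increasing, a vertex outside $\mathcal M$ attains its extremes when all signed inputs are at their upper ends, or all at their lower ends. Because the signs are fair, these ends have expectations $\pm d_r$. Multilinearity gives
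$$d_{r+1}\le\rho+\tfrac12\mathbb E[f_k(d_r,\dots,d_r)-f_k(-d_r,\dots,-d_r)]=\rho+\lambda d_r+O(d_r^2).$$
By (7), $\lambda^t\le N^{\frac35(1-1/\alpha)}\le N^{3/10}$, so $t\rho\lambda^t\to0$. Induction then gives $d_r\lesssim\rho\lambda^r$ for $r\le t$.

Since $w$ is Lipschitz in each argument, (5) yields $|K\mathbb Ew_e^\pm-\lambda|\lesssim\rho\lambda^t$. By the Poisson property,
$$\mathbb E[D;G]\lesssim\frac1N\sum_{n\le t}n\,\rho\lambda^t\,\lambda^{2n}\lesssim N^{\frac25-\frac9{5\alpha}}\ln^2N=o(N^{-1/\alpha}). \tag{24}$$
The last step uses $\alpha<2$.

### The limit law

On $G$, the weights $\xi_{uv}^0$ do not depend on the signs of the links joining marked vertices to their parents, because those inputs were set to zero. Each bridge has its own such signs. So, given everything else, the products $c_uc_v$ are independent fair signs. By (23) and (24),
$$\mathbb E\exp\big(i\theta N^{1/\alpha}C_{12}(t)\big)=\mathbb E\prod_{\text{bridges}}\cos(\theta N^{1/\alpha}\xi_{uv})+o(1). \tag{25}$$

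Condition on the trees and on the labels of $T_1$. The factors belonging to different $v\in T_2$ are independent. Their means are $1-A_v$, where
$$0\le A_v\le\frac1N\sum_{u:\,|u|=|v|}\varphi(\theta N^{1/\alpha}\xi_{uv})\le\frac{2R}N.$$
The middle inequality loses at most the terms of those $u$ whose label is repeated in their generation of $T_1$. Hence $Y_t-\sum_vA_v$ is nonnegative, and its mean over labels is at most $Y_tR/N$. It follows that $\prod_v(1-A_v)-e^{-Y_t}\to0$ in probability. So (25) equals $\mathbb Ee^{-Y_t}+o(1)$, and (22) gives its limit.

The sign argument applies jointly to the pairs $(1,2)$ and $(3,4)$. Their two products in (25) depend on disjoint trees and labels, so the two limits are independent. By exchangeability and Chebyshev's inequality, the histogram over all pairs converges as well. This proves the last result.

**Theorem 3.** *Fix $K>K_c$ and $\delta>0$, and let $t\le\frac35\ln N/\ln K$.*

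*(a) If $t\le(1-\delta)t_*$, then $N^{1/\alpha}C_{12}(t)\to0$ in probability.*

*(b) If $t\ge(1+\delta)t_*$, then*
$$N^{1/\alpha}C_{12}(t)\ \Longrightarrow\ (\kappa WW')^{1/\alpha}\,\zeta. \tag{26}$$
*Here $W,W',\zeta$ are independent, $\mathbb EW=\mathbb EW'=1$, and $\zeta$ is symmetric stable with $\mathbb Ee^{i\theta\zeta}=e^{-|\theta|^\alpha}$. The empirical distribution of the numbers $N^{1/\alpha}C_{ij}(t)$, $i\ne j$, converges in probability to the same law.*

*The time window in (b) is nonempty for small $\delta$ and large $N$ whenever $\alpha\mu>\frac56\ln K$. By Theorem 2(c), this holds for every $K\ge10$.*

## VII. Discussion

The function $\Lambda(s)=K\mathbb Ew^s$ organizes these results. Its value at 1 locates the transition, its value at 2 controls the susceptibility, and the point where it crosses 1 is the exponent of the correlations. The identity $\Lambda(1)=\lambda$ holds because a threshold element always responds to a given input in the same direction. This is why chaos forces $\alpha>1$. For general Boolean rules, responses of opposite sign can cancel.

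Two consequences matter for measurements on such networks. First, a power-law histogram of pair correlations does not by itself indicate criticality, since (12) holds for every $K>K_c$. The transition shows up in the jump of $\chi$. This is in line with the peak that Rohlf and Bornholdt [4] saw in a different statistic, and with the jump found in [6].

Second, in the regime of Theorem 3(b), typical correlations are far smaller than the scale $N^{-1/2}$ of dense networks. The exponent approaches 2 only logarithmically in $K$. At $K=10$, (16) and (17) place it between 1.65 and 1.70.

The stable law is proved only in a logarithmic time window. That window is empty close to $K_c$, where $\mu\le\ln\lambda/(\alpha-1)\to0$, and our results say nothing about attractors of finite networks. We expect (26) to hold for all $K>K_c$ and for much longer times. A proof would have to handle input neighbourhoods that cover most of the network.
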